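\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{12}{15}\selectfont}
\subsectionfont{\fontsize{12}{15}\selectfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\q{\mathbf{q}}
\def\T{\mathbb{T}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\expit}{expit}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\centering {\large {\bf Root-$n$ Inference of the Optimal Cutoff Point under Density Ratio Models with an Unknown Basis Function}} \par}

\bigskip
\hrule
{\small
\begin{quotation}
\noindent
The cutoff point that attains the Youden index of a biomarker can be estimated at the parametric rate under a density ratio model, provided that the basis function of the model is correctly specified. We show that the basis function need not be specified. We construct one confidence set that is valid in finite samples, for every baseline distribution and every lower limit of detection, under all non-oscillating density ratio models of dimension $p$ that do not depend on the unit of measurement. Under local regularity conditions its length is of order $\sqrt{p/n}$, uniformly over these models and with no logarithmic factor. This is the minimax rate even for a known basis of the same dimension, in the worst case. The set remains valid in an infinite-dimensional model, whose minimax rate we also determine. A tuning-free point estimator is root-$n$ consistent under each of the finite-dimensional models, and attains the nonparametric rates up to an iterated logarithm when none of them holds. The proofs rest on a sampling inequality for exponential sums that depends only on the number of sign changes of their coefficients.
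\end{quotation}
}
\hrule
\bigskip

\section{INTRODUCTION}

A continuous biomarker becomes a diagnostic test once a cutoff point is chosen, and the receiver operating characteristic (ROC) curve records the sensitivity and specificity of every such choice \citep{pepe}. The most common choice goes back to \cite{youden}. If $F_0$ and $F_1$ are the cumulative distribution functions (CDFs) of the biomarker among healthy and diseased individuals, the Youden index $J$ and the optimal cutoff point $c$ are defined by
\[
J=\max_x\{F_0(x)-F_1(x)\}=F_0(c)-F_1(c).
\]
The cutoff point is the harder of the two to estimate. From samples of size $n$, the empirical CDFs estimate $J$ at the rate $n^{-1/2}$ but $c$ only at the rate $n^{-1/3}$, and kernel smoothing closes only part of the gap \citep{hsieh}. Parametric methods reach $n^{-1/2}$ but need a correct family of distributions \citep{fluss}. Values under a lower limit of detection (LLOD) are often unobserved as well \citep{ruopp}.

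\cite{yuan} obtained the parametric rate for $c$, with or without an LLOD, while leaving $F_0$ unspecified. They used the density ratio model (DRM) of \cite{anderson} and \cite{qin},
\begin{equation}\label{drm}
dF_1(x)=\exp\{\alpha+\boldsymbol\beta^T\q(x)\}\,dF_0(x),
\end{equation}
in which the basis function $\q$ has dimension $p$ and is known. \cite{liu} extended the analysis to the sensitivity and specificity at $c$. In this approach the risk moves to the choice of $\q$. The cutoff point is a root of $\alpha+\boldsymbol\beta^T\q$, so a wrong basis generally gives an inconsistent estimator. \cite{yuan} end by suggesting that users with no prior knowledge of the distributions may prefer nonparametric methods.

The choice of $\q$ is a long-standing difficulty for DRMs. \cite{fk} studied the effect of a wrong choice, \cite{fokianos} considered model selection, and \cite{zhang} learned a basis from several related samples. In ROC analysis, \cite{hu} assumed only a monotone density ratio, while \cite{chang} proved root-$n$ asymptotic normality under a Box--Cox DRM with an imperfect reference standard. We know of no result that gives confidence intervals for $c$ of root-$n$ length uniformly over the competing bases, or that says how much is lost by not knowing the basis.

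We start from a requirement that the usual bases all meet: the model should not change with the unit of measurement. Apart from oscillating functions, this forces the basis to consist of terms $x^\lambda\log^j x$ with real $\lambda$, as in fractional polynomials \citep{royston}. Estimating the exponents as extra parameters does not settle the matter. They are not identifiable when a coefficient vanishes or two of them meet, and they can be arbitrarily large, so standard likelihood theory is not uniform. Indeed, the parametric rate becomes unattainable if complex exponents are admitted (Theorem \ref{thm4}).

This paper makes three contributions. First, we construct a confidence set for $c$ that has finite-sample coverage under all of these DRMs at once, and has length of order $\sqrt{p/n}$. The exponents need not be bounded, separated or identifiable. Coverage in fact holds for arbitrarily many terms, as long as their coefficients change sign at most $k$ times. Second, we determine the minimax rate. It is
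\[
\sqrt{\frac{k+\min(p,\log n)}{n\delta}},
\]
where $\delta$ is the distance from the LLOD to the cutoff point on the log scale. Third, we give a point estimator that uses neither $k$ nor $p$. It is root-$n$ consistent under each of these DRMs, and it attains the nonparametric rate up to a factor $\sqrt{\log\log n}$ when the density ratio is merely smooth.

Several ingredients come from other areas. Inverting residual tests on intervals of many lengths is a standard device in shape-restricted regression \citep{dumbgen,davies}, where adaptive confidence intervals are known to exist \citep{clx}. The closest statistical results concern signals that lie in an unknown shift-invariant space and are observed on a grid in Gaussian noise \citep{jn,hjno,ostrovskii}. They allow complex exponents, and their risk bounds contain logarithmic factors. Inequalities for real exponential sums that are free of the exponents are due to \cite{be96,be00}. Their bounds depend on the number of terms, whereas Lemma \ref{lem1} below depends only on the number of sign changes. An effective dimension of $\log n$ also appears in nonparametric mixture models \citep{pw}.

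Section \ref{sec2} describes the model, the confidence set and the point estimator, and states their properties. Section \ref{sec3} contains some discussion. The regularity conditions and all proofs are in the Appendix.

\section{MAIN RESULTS}\label{sec2}

\subsection{DRMs with an Unknown Basis Function}

Let $x_{i1},\ldots,x_{in_i}$, $i=0,1$, be independent random samples of a positive biomarker from $F_0$ and $F_1$, and put $N=\min(n_0,n_1)$. A value below the LLOD $r$ is known only to be below $r$; the case $r=0$ means that there is no LLOD. We work with $t_{iu}=\log x_{iu}$. Let $P_i$ be the law of $t_{i1}$, let $\T=\{t\in\mathbb R:e^t\ge r\}$, and define
\[
H(t)=F_0(e^t)-F_1(e^t),\qquad \eta_0=\log(dP_1/dP_0)\in[-\infty,\infty].
\]
Following \cite{yuan}, the true cutoff point $c_0=e^{t_0}$ is a point of the observable range at which $H$ attains its maximum $J_0$ over $\T$ and $\eta_0(t_0)=0$.

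Let $V$ be the linear span of the constant function and the components of a continuous basis $\q$. We call the DRM \emph{unit-free} if $V$ is invariant under $x\mapsto ux$ for all $u>0$. We call it \emph{non-oscillating} if every nonzero member of $V$ has finitely many zeros. On the log scale, a unit-free $V$ is a finite-dimensional translation-invariant space of continuous functions. Such a space is the solution space of a homogeneous linear differential equation with constant coefficients \citep{ak}. A non-real characteristic root would put a function $e^{\lambda t}\cos\omega t$ in $V$. Hence the log density ratios of all unit-free, non-oscillating DRMs of dimension at most $p$ form the class
\[
\cE_p=\Big\{\eta:\ \frac{d}{dt}\prod_{j=1}^p\Big(\frac{d}{dt}-\lambda_j\Big)\eta=0\ \text{ for some }\lambda_1,\ldots,\lambda_p\in\mathbb R\Big\}.
\]
For example, $\eta_0\in\cE_5$ whenever each of $F_0$ and $F_1$ is lognormal, gamma, Weibull, inverse Gaussian, or (truncated) normal after a Box--Cox transformation. The two groups may come from different families.

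Our method applies to a much larger class. An \emph{exponential sum} is a function $\sum_{j=1}^m a_je^{\lambda_jt}$ with real $a_j$ and $\lambda_1<\cdots<\lambda_m$. Its \emph{sign changes} are those of the sequence $a_1,\ldots,a_m$, with zeros discarded. For $k\ge1$, let $\cD_k$ be the class of functions $\T\to[-\infty,\infty]$ that are pointwise limits of sequences of exponential sums with at most $k$ sign changes. Perturbing the characteristic roots shows that every member of $\cE_p$ is a pointwise limit of sums with $p+1$ terms. Therefore
\[
\cE_p\subset\cD_p .
\]
The class $\cD_k$ is infinite-dimensional. Already $\cD_1$ contains every mixture $\alpha+\int\lambda^{-1}(x^\lambda-1)\,d\mu(\lambda)$ of Box--Cox transformations, where $\mu$ is a finite positive measure with compact support.

We also allow an approximation error $\tau\ge0$. We say that \emph{model $M(k,p,\tau)$ holds} if some $\eta^*\in\cD_k\cap\cE_p$ satisfies $\eta^*-\tau\le\eta_0\le\eta^*+\tau$ on a subinterval of $\T$ that contains $t_0$ and all the mass that $P_0$ and $P_1$ put on $\T$. Here $1\le p\le\infty$, and $\cE_\infty$ imposes no restriction. Nothing is assumed below the LLOD. The main case is $\tau=0$.

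\subsection{Confidence Sets for $c$}

For an interval $I\subset\T$ and a candidate log density ratio $\eta$, let
\[
A_0(I,\eta)=\frac1{n_0}\sum_{u:\,t_{0u}\in I}\expit\{\eta(t_{0u})\},\qquad
A_1(I,\eta)=\frac1{n_1}\sum_{u:\,t_{1u}\in I}\expit\{-\eta(t_{1u})\},
\]
where $\expit(v)=1/(1+e^{-v})$. At $\eta=\eta_0$ these two averages have the same expectation, whatever the baseline distribution. We compare them through
\[
S(I,\eta)=\sqrt{A_0(I,\eta)}-\sqrt{A_1(I,\eta)},
\]
which is nondecreasing in $\eta$.

Fix a level $1-a\in(0,1)$ and a reference width $h>0$. The \emph{cells} are those intervals $I_{jl}=(l2^{-j}h,(l+1)2^{-j}h]$, $j,l\in\mathbb Z$, that lie in $\T$. Let $l_j(s)$ be the index $l$ for which $s\in I_{jl}$, and put
\[
z(I_{jl},s)=\log(48/a)+2\log(1+|j|)+2\log\{1+|l-l_j(s)|\}.
\]
Let $\hat H$ be the empirical version of $H$, which is observable on $\T$, and let $e_N=\sqrt{2\log(8/a)/N}$. The confidence set $\cC=\cC(k,\tau,a)$ consists of all $e^s$, $s\in\T$, such that
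\begin{equation}\label{global}
\hat H(s)\ge\sup_{\T}\hat H-2e_N
\end{equation}
and such that some $\eta\in\cD_k$ with $|\eta(s)|\le\tau$ satisfies, for every cell $I$,
\begin{equation}\label{local}
S(I,\eta-\tau)\le2\sqrt{z(I,s)/N},\qquad S(I,\eta+\tau)\ge-2\sqrt{z(I,s)/N}.
\end{equation}
The construction does not use $p$. To describe its length, define
\[
d=k+\min(p,\log N),\qquad \Lambda=\log(e/a)+\log\{1+|\log(dh/\delta)|\}.
\]
Here $\delta$ is the half-width of a window around $t_0$ on which $P_0$ has density at least $b$ and $\gamma|t-t_0|\le|\eta_0(t)|\le1$. The precise conditions are in the Appendix.

\begin{theorem}\label{thm1}
Suppose that model $M(k,p,\tau)$ holds with $\tau\le1$. For all $n_0$ and $n_1$, there is an event of probability at least $1-a$ on which the following statements hold.

\noindent
(a) The set $\cC$ contains $c_0$.

\noindent
(b) If Conditions C1--C3 are satisfied, then
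\[
\sup_{c\in\cC}|\log c-\log c_0|\le\frac{C}{\gamma}\left(\sqrt{\frac{d\Lambda}{Nb\delta}}+\tau\right),
\]
where $C$ is an absolute constant.
\end{theorem}

Three comments are in order. First, Part (a) needs no regularity condition. The baseline may be discrete or heavy-tailed, the Youden index may be near 0 or 1, and either sample may be small.

Second, take $\tau=0$, $k=p$ and $h=1/p$, with $a,b,\gamma,\delta$ fixed. Then $\Lambda$ is bounded, and $\cC$ has length $O(\sqrt{p/N})$ on the log scale, uniformly over all unit-free, non-oscillating bases of dimension $p$. For fixed $k$ and $h$, the set is valid throughout the infinite-dimensional class $\cD_k$, yet its length is $O(N^{-1/2})$ at every member that belongs to a finite-dimensional class $\cE_p$.

Third, on the same event the empirical CDFs $\hat F_i$ are within $e_N/2$ of $F_i$ on the observable range. Thus $\sup_\T\hat H\pm e_N$ covers $J_0$, and the intervals
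\[
[\hat F_i(\inf\cC)-e_N/2,\ \hat F_i(\sup\cC)+e_N/2],\qquad i=0,1,
\]
cover $F_i(c_0)$. When the densities are bounded near $c_0$, the sensitivity and specificity at the optimal cutoff point therefore inherit the rate in Part (b).

\subsection{Minimax Rate}

We next show that the bound in Theorem \ref{thm1} has the right order in $k$, $p$, $N$ and $\delta$ simultaneously. Choose the unit so that $r=1$. For $1\le k\le p\le\infty$ with $k<\infty$ and $p\ge2$, and for $0<\delta\le1/50$, let $\cP(k,p,\delta)$ be the class of pairs $(F_0,F_1)$ with the following properties:
\begin{itemize}
\item[--] model $M(k,p,0)$ holds;
\item[--] $P_0$ has no mass above 1 and has a density of at least $1/4$ on $[0,1]$;
\item[--] $1/2\le\eta_0'\le2$ on $[0,1]$, and $\delta\le t_0\le1/2$.
\end{itemize}
Let $R_N(k,p,\delta)$ be the infimum of all $\rho$ for which some estimator $\tilde c$ satisfies $P(|\log\tilde c-\log c_0|\le\rho)\ge0.9$ throughout this class.

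\begin{theorem}\label{thm2}
Let $n_1=N\le n_0$. There is an absolute constant $C$ such that, whenever $N\ge C\max\{\delta^{-4},(d/\delta)^3\}$,
\[
\frac1C\sqrt{\frac{k+\min(p,\log N)}{N\delta}}\ \le\ R_N(k,p,\delta)\ \le\ C\sqrt{\frac{k+\min(p,\log N)}{N\delta}}.
\]
When $k=p$, the lower bound holds within the single DRM with the known basis $\q(x)=(\log x,x^{-1/\delta},\ldots,x^{-(p-1)/\delta})^T$.
\end{theorem}

Not knowing the basis thus costs only a constant factor, relative to the hardest known basis of the same dimension. Removing the bound on the dimension altogether, with $k$ fixed, costs a factor of exact order $\sqrt{\log N}$. The theorem also quantifies the effect of the LLOD. The effective sample size is $N\delta$, which for a bounded density is the order of the number of observations between the LLOD and a cutoff point at distance $\delta$ from it. At the edge of the stated range, where $d$ is of order $\delta N^{1/3}$, the rate becomes $N^{-1/3}$, that of the empirical CDF method.

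\subsection{Point Estimation of $c$}

For point estimation, no bound on $k$ is needed. Set $h=1$ and
\[
\cC_k=\cC\big(k,\sqrt{k/N},1/\log k\big),\qquad k\ge3.
\]
These sets increase with $k$. Let $\hat c$ be any point of the first nonempty one, or an arbitrary value if all are empty. This is a selection rule in the spirit of \cite{lepski}.

\begin{theorem}\label{thm3}
Suppose that Conditions C1 and C2 hold with fixed constants, and let $N\to\infty$.

\noindent
(a) If model $M(k,p,0)$ holds with $d\le N^{1/4}$, where the distributions, $k$ and $p$ may vary with $N$, then
\[
\log\hat c-\log c_0=O_p\Big(\sqrt{d\log\log(d+3)/N}\Big).
\]
In particular, $\hat c$ is $\sqrt N$-consistent under every unit-free, non-oscillating DRM.

\noindent
(b) If the mass that $P_0$ and $P_1$ put on $\T$ lies in a compact interval on which $\eta_0$ is H\"older smooth of order $\beta>1$, then
\[
\log\hat c-\log c_0=O_p\big(N^{-\beta/(2\beta+1)}\sqrt{\log\log N}\big).
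\]
\end{theorem}

The last theorem shows that the iterated logarithm in Part (a) cannot be removed, and that oscillating bases must be excluded. Its first part parallels the costs of adaptation studied by \cite{cl}.

\begin{theorem}\label{thm4}
Let $n_1=N\le n_0$ and $\delta=1/50$. There are a constant $\kappa_0>0$ and a pair in $\cP(1,2,\delta)$, satisfying \eqref{drm} with $\q(x)=\log x$, such that the following statements hold for every estimator $\tilde c$ that is $\sqrt N$-consistent at this pair.

\noindent
(a) If $p\to\infty$ with $p\le N^{1/4}$, there are $p'\in[\sqrt p,p]$ and pairs in $\cP(p',p',\delta)$ under which
\[
P\Big(|\log\tilde c-\log c_0|\ge\kappa_0\sqrt{p'\log\log p'/N}\Big)\to1.
\]

\noindent
(b) There are pairs that satisfy \eqref{drm} with a unit-free basis of the form
\[
\q(x)=\big(\log x,\cos(\omega_N\log x),\sin(\omega_N\log x)\big)^T,
\]
and have the last two properties defining $\cP$, under which
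\[
P\Big(|\log\tilde c-\log c_0|\ge\kappa_0\sqrt{\log N/N}\Big)\to1.
\]
\end{theorem}

\section{Concluding Remarks}\label{sec3}

The parametric rate for the optimal cutoff point does not depend on knowing the basis function. It suffices that some unit-free, non-oscillating DRM holds. A confidence set needs an upper bound on the number of sign changes, and a point estimator needs no such bound. The logarithm plays no special role in the proofs, so any known increasing transformation of the biomarker may replace it. The identity transformation gives the DRMs that are invariant under a change of origin.

Our results concern finite-sample validity and rates, and we have not studied the method numerically. The absolute constants in Theorem \ref{thm1}(b) and Condition C3 are very large, although they do not enter the construction of $\cC$ or its coverage. When a trusted basis is available, the Wald interval of \cite{yuan} should be expected to be shorter. Checking \eqref{local} is a nonconvex feasibility problem, for which we do not give an efficient algorithm. Fast computation, sharp constants and the combination of several biomarkers remain open.

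\section*{Appendix: Regularity Conditions and Proofs}

\subsection*{A.1 \ Regularity conditions}

The conditions involve positive constants $\Gamma$, $\delta$, $b$ and $\gamma$.

\vspace{1ex}
\noindent
{\bf C1}. $H(t)\le J_0-\Gamma$ for all $t\in\T$ with $|t-t_0|\ge\delta/2$.

\noindent
{\bf C2}. The window $W=[t_0-\delta,t_0+\delta]$ lies in $\T$. Every interval $I\subset W$ has $P_0(I)\ge b|I|$, and $\gamma|t-t_0|\le|\eta_0(t)|\le1$ on $W$.

\noindent
{\bf C3}. $4e_N<\Gamma$ and $Nb\gamma^2\delta^3\ge K_0d^3\Lambda$, where $K_0$ is a sufficiently large absolute constant.

\vspace{1ex}
Conditions C1 and C2 are quantitative forms of the first two conditions of \cite{yuan}. They hold for some constants if the maximum of $H$ is well separated, $c_0>r$, and the two densities are positive and continuously differentiable near $c_0$ and cross there with different slopes. Condition C3 is a lower bound on the sample size. Note that C2 implies $\gamma\delta\le1$.

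Below, $C$ denotes an absolute constant that may change from line to line. Probability statements about $\cC$ and its points may be read as inner probabilities, since the proofs exhibit a measurable event on which they hold.

\subsection*{A.2 \ Some preparations}

The two lemmas of this section together form the sampling inequality. They show that an exponential sum with $k$ sign changes is small at the centre of a block of $Ck$ cells if it is small at just one point of each cell. Let
\[
Q_R=\{z\in\mathbb C:|\mathrm{Re}\,z|\le R,\ |\mathrm{Im}\,z|\le R\}.
\]

We use the integral formula of \cite{hc} and \cite{iz}, whose connection with total positivity was developed by \cite{gr}. For $\mu,y\in\mathbb C^m$, it states that
\begin{equation}\label{hciz}
D(\mu;y):=\det(e^{\mu_iy_j})_{i,j\le m}
=\frac{\prod_{i<j}(\mu_j-\mu_i)(y_j-y_i)}{\prod_{j<m}j!}\,K(\mu;y),
\end{equation}
where $K(\mu;y)=\int\exp(\sum_{i,j}\mu_iy_j|U_{ij}|^2)\,dU$ and $dU$ is the Haar probability measure on the unitary group. The function $K$ is symmetric in the coordinates of $y$.

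Call $\rho$ a \emph{positive transform} if $\rho(z)=\int e^{vz}d\pi(v)$ for a finite positive measure $\pi$ with compact support in $\mathbb R$. When its other arguments are real, $K$ is a positive transform of each $y_j$. By the triangle inequality and convexity, a positive transform satisfies
\begin{equation}\label{strip}
|\rho(z)|\le\rho(\mathrm{Re}\,z)\le\max\{\rho(y_-),\rho(y_+)\}\qquad\text{if }y_-\le\mathrm{Re}\,z\le y_+ .
\end{equation}

\begin{lemma}\label{lem1}
Let $G$ be an exponential sum with at most $k$ sign changes, where $k\ge1$, and let $R\ge4k$. Suppose that every $x\in[-3R,3R]$ is within distance 1 of a real point at which $|G|\le1$. Then $|G|\le e^{20k}$ on $Q_R$.
\end{lemma}

\begin{proof}
Within distance 1 of each of the points $\pm(2R+iR/k)$, $i=0,\ldots,k$, choose a node at which $|G|\le1$. This gives $k+1$ nodes on each side of $[-R,R]$. Any two nodes are at least $\xi=R/(2k)$ apart, and every node is within $5R$ of every point of $Q_R$. For any set $Y$ of $m+1$ nodes,
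\begin{equation}\label{gaps}
\sum_{u\in Y}\ \prod_{v\in Y\setminus\{u\}}\frac1{|u-v|}\le\sum_{i=0}^m\frac{\xi^{-m}}{i!\,(m-i)!}=\frac{(2/\xi)^m}{m!}.
\end{equation}

Write $G(z)=\sum_ia_ie^{\lambda_iz}$ with all $a_i\ne0$. Choose distinct real numbers $\mu_1,\ldots,\mu_k$ so that the products $a_i\prod_j(\lambda_i-\mu_j)$ all have the same sign. To do so, place one $\mu_j$ in each gap between exponents where the coefficients change sign, and place the others to the left of all exponents.

Among all sets of $k$ nodes, let $Y=\{y_1,\ldots,y_k\}$ maximize $K(\mu;Y)$. Let $Y_j(z)$ denote $Y$ with $y_j$ replaced by $z$, and put
\[
\omega(z)=\prod_j(z-y_j),\qquad \ell_j(z)=\prod_{i\ne j}\frac{z-y_i}{y_j-y_i},\qquad \rho_j(z)=\frac{K(\mu;Y_j(z))}{K(\mu;Y)}.
\]
The Schur complement formula and Cramer's rule give
\[
e^{\lambda z}=\sum_{j=1}^ke^{\lambda y_j}\frac{D(\mu;Y_j(z))}{D(\mu;Y)}+\frac{D((\mu,\lambda);(Y,z))}{D(\mu;Y)}.
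\]
By \eqref{hciz}, the ratio in the $j$th summand is $\ell_j(z)\rho_j(z)$, and the last term equals
\[
\frac{\omega(z)}{k!}\prod_j(\lambda-\mu_j)\,\frac{K((\mu,\lambda);(Y,z))}{K(\mu;Y)}.
\]
Set $\lambda=\lambda_i$, multiply by $a_i$ and sum over $i$. By the choice of $\mu$,
\begin{equation}\label{rep}
G(z)=\sum_{j=1}^kG(y_j)\ell_j(z)\rho_j(z)\pm\omega(z)\rho(z),
\end{equation}
where $\rho$ and all the $\rho_j$ are positive transforms.

There are nodes $y_-\le-R$ and $y_+\ge R$ that are not in $Y$. The maximality of $Y$ gives $\rho_j(y_\pm)\le1$. Evaluating \eqref{rep} at $y_\pm$ and applying \eqref{gaps} to $Y\cup\{y_\pm\}$, we obtain
\[
\rho(y_\pm)\le\frac{1+\sum_j|\ell_j(y_\pm)|}{|\omega(y_\pm)|}\le\frac{(2/\xi)^k}{k!}.
\]
By \eqref{strip}, the same bounds hold for $|\rho_j|$ and $|\rho|$ on $Q_R$. We insert them in \eqref{rep} and apply \eqref{gaps} to $Y$. Since $10R/\xi=20k$, this gives
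\[
|G(z)|\le\frac{(20k)^{k-1}}{(k-1)!}+\frac{(20k)^k}{k!}\le e^{20k},\qquad z\in Q_R.\qedhere
\]
\end{proof}

The next lemma removes the exponential factor at the centre of the square. It is a local version of classical sampling theorems for functions of exponential type \citep{ds}.

\begin{lemma}\label{lem2}
Let $G$ be entire with $|G|\le B$ on $Q_R$, where $R\ge16$. Suppose that every $x\in[-R,R]$ is within distance 1 of a real point $y$ with $|G(y)|\le\epsilon(1+|y|)$. Then $|G(0)|\le\max(42\epsilon,\,Be^{-R/80})$.
\end{lemma}

\begin{proof}
Let $\sigma=1/20$ and
\[
\Phi(z)=G(z)\,\frac{\sin\sigma z}{\sigma z}\,e^{-\sigma z^2/R}.
\]
For $z=x+iv\in Q_R$, we have $|\Phi(z)|\le B\exp(2\sigma|v|-\sigma x^2/R)$. Let $L$ be the maximum of $|\Phi|$ on $[-R,R]$, attained at $x^*$. Since $|G(0)|\le L$, we may assume that $L>Be^{-\sigma R/4}$. Then $|x^*|<R/2$.

Consider $\Phi(z)e^{3i\sigma z}$ on the upper half of $Q_R$. Its modulus is at most $L$ on the real side, and at most $Be^{-\sigma R}\le L$ on the other three sides. The maximum principle, and the same argument on the lower half, give $|\Phi(x+iv)|\le Le^{3\sigma|v|}$ on $Q_R$. Cauchy's estimate on circles of radius $1/(3\sigma)$ now yields
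\[
|\Phi'(x)|\le3e\sigma L\le L/2\qquad\text{for }|x|\le R/2+1.
\]
Take $y$ as in the hypothesis with $|y-x^*|\le1$. Then
\[
L/2\le|\Phi(y)|\le\epsilon(1+|y|)\min(1,20/|y|)\le21\epsilon.\qedhere
\]
\end{proof}

\subsection*{A.3 \ Proof of Theorem \ref{thm1}}

We begin with Part (a). If $A$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then
\[
P(|\sqrt A-\sqrt\mu|>u)\le2e^{-nu^2}.
\]
This follows from the Chernoff bound, whose exponent satisfies $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Let $\mu(I)=\int_I\expit(\eta_0)\,dP_0$ be the common mean of $A_0(I,\eta_0)$ and $A_1(I,\eta_0)$. Since
\[
4\sum_Ie^{-z(I,t_0)}\le\frac a{12}\Big(\frac{\pi^2}3-1\Big)^2<\frac a2,
\]
with probability at least $1-a/2$ we have
\begin{equation}\label{good}
\big|\sqrt{A_i(I,\eta_0)}-\sqrt{\mu(I)}\big|\le\sqrt{z(I,t_0)/N}\qquad\text{for }i=0,1\text{ and all cells }I.
\end{equation}
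The inequality $P(\sup|\hat F_i-F_i|>u)\le2e^{-2n_iu^2}$ of \cite{massart} shows that, with probability at least $1-a/2$, both empirical CDFs are within $e_N/2$ of the true ones. In that case $|\hat H-H|\le e_N$ on $\T$.

From now on we work on the intersection of these two events. There, \eqref{global} holds at $s=t_0$. By \eqref{good} and the monotonicity of $S$, the function $\eta^*$ satisfies \eqref{local} at $s=t_0$. Also $|\eta^*(t_0)|\le\tau$. Hence $c_0\in\cC$.

We turn to Part (b). Let $e^s\in\cC$, and let $\eta\in\cD_k$ be a function that certifies this. By \eqref{global}, $H(s)\ge J_0-4e_N$. Conditions C1 and C3 then give $|s-t_0|<\delta/2$.

\medskip\noindent
\emph{Step 1: choice of cells.}
Let $R=10^4d$, and choose $j$ so that $w=2^{-j}h$ lies in $(\delta/(16R),\delta/(8R)]$. Put $\Delta=|s-t_0|/w\le8R$ and
\[
Z=\log(48/a)+2\log(1+|j|)+2\log(2+\Delta).
\]
Since $|j|\le C+C|\log(dh/\delta)|$, we have $Z\le C\Lambda+2\log(2+\Delta)$.

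We use only the finitely many cells $I=I_{jl}$ that meet $[s-3Rw,s+3Rw]$. They lie in the interior of $W$, so $\mu(I)\ge bw/4$. With $\nu=|l-l_j(s)|$, both $z(I,s)$ and $z(I,t_0)$ are at most $Z+2\log(1+\nu)$. Define
\[
v_\nu=2\sqrt{\frac{Z+2\log(1+\nu)}{Nbw}}.
\]
Then $\sqrt{z(I,s)/N}$ and $\sqrt{z(I,t_0)/N}$ are at most $v_\nu\sqrt{\mu(I)}$. As $\nu\le3R+1$, Condition C3 gives $v_\nu^2\le Cd^2\Lambda/(Nb\delta)\le C/K_0$. We take $K_0$ large enough that $80v_\nu\le1$.

\medskip\noindent
\emph{Step 2: one good point in each cell.}
Write $v=v_\nu$, and suppose that $\eta-\tau\ge\eta_0+80v$ throughout $I$. The derivative of $\log\expit$ exceeds $1/9$ on $(-\infty,2]$. Hence
\[
A_0(I,\eta-\tau)\ge e^{80v/9}A_0(I,\eta_0),\qquad A_1(I,\eta-\tau)\le A_1(I,\eta_0).
\]
By \eqref{good},
\[
S(I,\eta-\tau)\ge\{(1+80v/18)(1-v)-(1+v)\}\sqrt{\mu(I)}>2v\sqrt{\mu(I)},
\]
which contradicts \eqref{local}. So $I$ contains a point where $\eta<\eta_0+80v+\tau$. By symmetry, it contains a point where $\eta>\eta_0-80v-\tau$.

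Take exponential sums $\eta_m\to\eta$ with at most $k$ sign changes. Take also exponential sums $\eta_m^*\to\eta^*$, with at most $p+1$ terms if $p\le\log N$, and with at most $k$ sign changes otherwise. The inequalities just obtained are strict and concern finitely many points, and $|\eta^*-\eta_0|\le\tau$ on the cells. Therefore, for all large $m$, the intermediate value theorem gives in each cell a point where
\[
|\eta_m-\eta^*_m|<80v_\nu+2\tau.
\]
In the same way, each cell contains a point where $|\eta_m|<3$ and a point where $|\eta_m^*|<3$.

Let $G_m(y)=(\eta_m-\eta_m^*)(s+wy)$ and $\epsilon=160v_0+2\tau$. The change of variable does not affect the number of sign changes. If $s+wy\in I$, then $\nu\le|y|+1$, so $v_\nu\le v_0\sqrt{1+\nu}\le2v_0(1+|y|)$. Thus every $x\in[-3R,3R]$ is within distance 1 of a point $y$ with
\[
|G_m(y)|\le\epsilon(1+|y|).
\]

\medskip\noindent
\emph{Step 3: the value at $s$.}
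Suppose first that $p\le\log N$. Inserting or altering one coefficient adds at most two sign changes, so $G_m$ has at most $k+2p+2\le3d$ of them. By Lemma \ref{lem1}, $|G_m|\le B=\epsilon(2+3R)e^{60d}$ on $Q_R$. Since $R/80=125d$, we have $Be^{-R/80}\le\epsilon$.

Suppose next that $p>\log N$, so that $d=k+\log N$. We apply Lemma \ref{lem1} to the rescaled $\eta_m$ and $\eta_m^*$ separately. This gives $|G_m|\le B=6e^{20k}$ on $Q_R$, and $Be^{-R/80}\le1/N\le\epsilon$.

In both cases Lemma \ref{lem2} gives $|G_m(0)|\le42\epsilon$. Letting $m\to\infty$, we obtain $|\eta(s)-\eta^*(s)|\le42\epsilon$. Because $|\eta(s)|\le\tau$ and $\sqrt Z\le C(\sqrt\Lambda+\Delta)$, Condition C2 yields
\[
\gamma w\Delta\le|\eta_0(s)|\le42\epsilon+2\tau\le C\tau+\frac{C(\sqrt\Lambda+\Delta)}{\sqrt{Nbw}}.
\]
By C3 with $K_0$ large, the coefficient of $\Delta$ on the right is at most $\gamma w/2$. Moving this term to the left gives
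\[
\gamma|s-t_0|\le C\tau+C\sqrt{\Lambda/(Nbw)}.
\]
Since $w\ge\delta/(Cd)$, the proof is complete. \qed

\subsection*{A.4 \ Proof of Theorem \ref{thm2}}

Every pair in $\cP(k,p,\delta)$ satisfies C2 with $b=1/4$ and $\gamma=1/2$. It satisfies C1 with $\Gamma=\delta^2/C$, because $J_0-H(t)=\int_{t_0}^t(e^{\eta_0}-1)\,dP_0$. For the upper bound, apply Theorem \ref{thm1} with $a=0.1$, $\tau=0$ and $h=\delta/d$, and report any point of $\cC$. The lower bound takes three steps.

\medskip\noindent
\emph{Step 1: a family of distributions.}
Let $\eta_\circ(t)=t-2\delta$. Call a smooth function $\eta$ on $\mathbb R$ \emph{admissible} if $\eta(t)\to-\infty$ as $t\to-\infty$, and if
\[
|\eta-\eta_\circ|\le\delta/2\quad\text{and}\quad|\eta'-1|\le1/2\qquad\text{on }[0,1].
\]
For such $\eta$, the number $\zeta=\frac14\int_0^1e^\eta\,dt$ lies in $[0.40,0.44]$. Hence $4(1-\zeta)/3<e^{\eta(0)}$, and there is a point $t^\dagger<0$ with $e^{\eta(t^\dagger)}=4(1-\zeta)/3$. Let $P_0$ have density $1/4$ on $[0,1]$ and mass $3/4$ at $t^\dagger$, and let $dP_1=e^\eta dP_0$. Both are probability measures, and the density ratio relation holds below the LLOD as well. The point $t_0$ is the unique root of $\eta$ in $[0,1]$, and it lies in $[3\delta/2,5\delta/2]$.

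Since $t^\dagger$ is below the LLOD, the law of the observed healthy sample does not depend on $\eta$. Let $\Pi_\eta$ be the law of one observed diseased value. For admissible $\eta$ and $\eta+g_i$, put $\psi_i=d\Pi_{\eta+g_i}/d\Pi_\eta-1$. The inner product in $L^2(\Pi_\eta)$ is
\begin{equation}\label{inner}
\langle\psi_i,\psi_j\rangle=\int_0^1(e^{g_i}-1)(e^{g_j}-1)\,d\Pi_\eta
+\frac{\int_0^1(e^{g_i}-1)\,d\Pi_\eta\int_0^1(e^{g_j}-1)\,d\Pi_\eta}{1-\zeta}.
\end{equation}
In particular, the chi-squared divergence between the laws of the data under $\eta+g$ and under $\eta$ is at most $\exp(CN\int_0^1g^2\,dt)-1$. Their total variation distance is at most $1/2$ when $N\int_0^1g^2\,dt$ is below a small absolute constant. If both pairs belong to the class, then $R_N$ is at least half the distance between their roots.

\medskip\noindent
\emph{Step 2: a peak.}
For odd $m$, let $T_m$ be the Chebyshev polynomial of degree $m$, and let $U(x)=T_m(x)/(mx)$. This is a polynomial with $U(\sin\theta)=\pm\sin(m\theta)/(m\sin\theta)$. Thus $|U(0)|=1$, and for $|x|\le1/2$ we have $|U(x)|\le\min\{1,1/(m|x|)\}$ and $|U'(x)|\le2m$. Define
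\[
\phi_m(t)=u\,U^2\{(u-e^{-2})/2\},\qquad u=e^{-t/\delta}.
\]
Then $\phi_m\ge0$ on $\mathbb R$, and
\begin{equation}\label{peak}
\phi_m(2\delta)=e^{-2},\qquad \sup_{t\ge0}\phi_m\le1,\qquad \sup_{t\ge0}|\phi_m'|\le\frac{3m}\delta,\qquad \int_0^\infty\phi_m\,dt\le\frac{8\delta}m.
\end{equation}
The function $\phi_m$ is a combination of $e^{-jt/\delta}$, $1\le j\le2m-1$. Its coefficients have absolute sum at most $9^m$, since those of $T_m$ have absolute sum at most $3^m$. Let $\epsilon=\kappa\sqrt{m/(N\delta)}$, where $\kappa$ is a small absolute constant. Then $N\int_0^1(\epsilon\phi_m)^2\,dt\le8\kappa^2$.

\medskip\noindent
\emph{Step 3: two pairs of hypotheses.}
Suppose that $k\ge2$, and let $m$ be the largest odd integer not exceeding $k/2$. The functions $\eta_\circ$ and $\eta_\circ-\epsilon\phi_m$ belong to $\cE_{2m}\subset\cD_k\cap\cE_p$. They are admissible because $m\epsilon/\delta\le\kappa$. Their roots differ by at least $\epsilon e^{-2}/2$. Hence
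\[
R_N\ge C^{-1}\sqrt{k/(N\delta)}.
\]
When $k=p$, both functions lie in the DRM named in the theorem and $d\le2k$. This proves the last assertion.

Now let $k\ge1$, and let $m$ be the largest odd integer not exceeding $\max[1,\min\{p/2,(\log N)/40\}]$. Split $\phi_m=\phi^+-\phi^-$ according to the signs of its coefficients, and put $\eta_\pm=\eta_\circ-\epsilon\phi^\pm\in\cE_p$. If we replace $t$ in $\eta_\circ$ by $(e^{\lambda t}-1)/\lambda$ with $\lambda>0$, the only positive coefficient of $\eta_\pm$ is that of the largest exponent. Letting $\lambda\downarrow0$ shows that $\eta_\pm\in\cD_1$.

Since $N\delta^4\ge1$, we have $N\delta^3\ge N^{1/4}$, and so
\[
m9^m\epsilon/\delta\le\kappa e^{4m}N^{-1/8}\le e^4\kappa .
\]
On $[0,1]$ we have $\phi^\pm\le9^m$ and $|(\phi^\pm)'|\le2m9^m/\delta$. Thus $\eta_\pm$ are admissible for small $\kappa$, and their roots $t_\pm$ are within $9^m\epsilon$ of $2\delta$. By \eqref{peak}, $\phi_m(t_-)\ge e^{-2}-3e^4\kappa\ge1/10$. As $\eta_+-\eta_-=-\epsilon\phi_m$, it follows that $|t_+-t_-|\ge\epsilon/20$. Hence
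\[
R_N\ge C^{-1}\sqrt{\min(p,\log N)/(N\delta)}.
\]
The two bounds together give the lower bound of the theorem. \qed

\subsection*{A.5 \ Proofs of Theorems \ref{thm3} and \ref{thm4}}

We first prove Theorem \ref{thm3}. Suppose that model $M(K,p,\sqrt{K/N})$ holds for some $K$ with $3\le K\le N$. By Theorem \ref{thm1}(a), the set $\cC_K$ is nonempty on an event of probability at least $1-1/\log K$. Since the sets are nested, $\hat c\in\cC_K$ on this event, and Theorem \ref{thm1}(b) bounds its error.

For Part (a), take $K=\max(k,K_1)$ with $K_1\ge3$ fixed. The corresponding effective dimension is at most $K_1d$, and $\Lambda=O\{\log\log(d+3)\}$. Condition C3 therefore holds for large $N$. The stated rate holds with probability at least $1-1/\log K_1$ and with a constant depending on $K_1$. As $K_1$ is arbitrary, Part (a) follows.

For Part (b), Jackson's theorem gives a polynomial in $t$ of degree $K$ whose uniform distance from $\eta_0$ on the compact interval is $O(K^{-\beta})$. This polynomial belongs to $\cE_K\subset\cD_K$. Hence $M(K,K,\sqrt{K/N})$ holds for some $K$ of order $N^{1/(2\beta+1)}$. Now $d\le2K$ and $\Lambda=O(\log\log N)$. Condition C3 holds for large $N$ because $\beta>1$, and Part (b) follows. \qed

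\medskip
We next prove Theorem \ref{thm4}. The distinguished pair is the one built from $\eta_\circ$ in Section A.4. Consider $K$ admissible alternatives $\eta_\circ+g_i$, with $K\to\infty$, and suppose that
\begin{equation}\label{orth}
N\langle\psi_i,\psi_j\rangle\le\tfrac12b_{ij}\log K,\qquad 0\le b_{ij}\le1,\qquad \sum_{i,j}b_{ij}=O(K\log K).
\end{equation}
By convexity of the exponential function, the chi-squared divergence between their equal mixture and the law of the data under $\eta_\circ$ is
\[
\frac1{K^2}\sum_{i,j}\big\{(1+\langle\psi_i,\psi_j\rangle)^N-1\big\}\le K^{-3/2}\sum_{i,j}b_{ij}\to0.
\]

Suppose also that $|g_i(2\delta)|\ge e^{-2}\epsilon_i$, where $\sqrt N\min_i\epsilon_i\to\infty$. The event $|\log\tilde c-2\delta|\le\min_i\epsilon_i/30$ has probability tending to one under $\eta_\circ$. The same is then true under the mixture, and hence under some alternative $i=i_N$. The root of that alternative is at least $\epsilon_i/15$ from $2\delta$. So the error under it is at least $\epsilon_i/30$ with probability tending to one. It remains to choose the alternatives.

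For Part (a), use all $m_i=9^i$ with $\sqrt p\le2m_i\le p$. Their number $K$ is of order $\log p$. Let
\[
g_i=-\epsilon_i\phi_{m_i},\qquad \epsilon_i^2=\kappa m_i\log K/N.
\]
These alternatives are admissible for large $N$ because $p\le N^{1/4}$, and the $i$th belongs to $\cP(2m_i,2m_i,\delta)$. By \eqref{inner} and \eqref{peak},
\[
N\langle\psi_i,\psi_j\rangle\le\frac{CN\epsilon_i\epsilon_j}{\max(m_i,m_j)}=C\kappa\,3^{-|i-j|}\log K.
\]
Thus \eqref{orth} holds for small $\kappa$. The claim follows with $p'=2m_{i_N}$.

For Part (b), let $K=\lfloor N^{1/4}\rfloor$ and
\[
g_j(t)=\epsilon\cos\{j(t-2\delta)\},\qquad K<j\le2K,\qquad \epsilon^2=\kappa\log K/N.
\]
These alternatives are admissible for large $N$ because $K\epsilon\to0$. We have $e^{g_j}-1=g_j+O(\epsilon^2)$, and integration by parts gives
\[
\Big|\int_0^1\cos\{v(t-2\delta)\}\,e^t\,dt\Big|\le\frac C{1+|v|}.
\]
By \eqref{inner} and $\epsilon\le1/K$, it follows that $\langle\psi_i,\psi_j\rangle\le C\epsilon^2/(1+|i-j|)$. So \eqref{orth} holds with $b_{ij}=1/(1+|i-j|)$ when $\kappa$ is small. Taking all $\epsilon_i$ equal to $\epsilon$ completes the proof. \qed

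{\small
\begin{thebibliography}{99}

\bibitem[Anderson(1979)]{anderson}
Anderson, J. A. (1979). Multivariate logistic compounds. \emph{Biometrika}, 66, 17--26.

\bibitem[Anselone and Korevaar(1964)]{ak}
Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.}, 15, 747--752.

\bibitem[Borwein and Erd\'elyi(1996)]{be96}
Borwein, P. and Erd\'elyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.}, 476, 127--141.

\bibitem[Borwein and Erd\'elyi(2000)]{be00}
Borwein, P. and Erd\'elyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.}, 316, 39--60.

\bibitem[Cai and Low(2006)]{cl}
Cai, T. T. and Low, M. G. (2006). Adaptation under probabilistic error for estimating linear functionals. \emph{J. Multivariate Anal.}, 97, 231--245.

\bibitem[Cai et al.(2013)]{clx}
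Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41, 722--750.

\bibitem[Chang et al.(2026)]{chang}
Chang, Y., Liu, S., Tian, Q. and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box--Cox density ratio model. arXiv:2609.09401.

\bibitem[Davies et al.(2009)]{davies}
Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. \emph{Ann. Statist.}, 37, 2597--2625.

\bibitem[Duffin and Schaeffer(1945)]{ds}
Duffin, R. J. and Schaeffer, A. C. (1945). Power series with bounded coefficients. \emph{Amer. J. Math.}, 67, 141--154.

\bibitem[D\"umbgen(2003)]{dumbgen}
D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 423--449.

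\bibitem[Fluss et al.(2005)]{fluss}
Fluss, R., Faraggi, D. and Reiser, B. (2005). Estimation of the Youden index and its associated cutoff point. \emph{Biom. J.}, 47, 458--472.

\bibitem[Fokianos(2007)]{fokianos}
Fokianos, K. (2007). Density ratio model selection. \emph{J. Stat. Comput. Simul.}, 77, 805--819.

\bibitem[Fokianos and Kaimi(2006)]{fk}
Fokianos, K. and Kaimi, I. (2006). On the effect of misspecifying the density ratio model. \emph{Ann. Inst. Statist. Math.}, 58, 475--497.

\bibitem[Gross and Richards(1989)]{gr}
Gross, K. I. and Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. \emph{J. Approx. Theory}, 59, 224--246.

\bibitem[Harchaoui et al.(2015)]{hjno}
Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovsky, D. (2015). Adaptive recovery of signals by convex optimization. \emph{Proceedings of the 28th Conference on Learning Theory}.

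\bibitem[Harish-Chandra(1957)]{hc}
Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.}, 79, 87--120.

\bibitem[Hsieh and Turnbull(1996)]{hsieh}
Hsieh, F. and Turnbull, B. W. (1996). Nonparametric methods for evaluating diagnostic tests. \emph{Statist. Sinica}, 6, 47--62.

\bibitem[Hu et al.(2022)]{hu}
Hu, D., Yuan, M., Yu, T. and Li, P. (2022). Statistical inference for the two-sample problem under likelihood ratio ordering, with application to the ROC curve estimation. arXiv:2205.00505.

\bibitem[Itzykson and Zuber(1980)]{iz}
Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. \emph{J. Math. Phys.}, 21, 411--421.

\bibitem[Juditsky and Nemirovski(2009)]{jn}
Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.}, 27, 157--179.

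\bibitem[Lepskii(1990)]{lepski}
Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 454--466.

\bibitem[Liu et al.(2026)]{liu}
Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1269--1283.

\bibitem[Ostrovskii(2024)]{ostrovskii}
Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

\bibitem[Pepe(2003)]{pepe}
Pepe, M. S. (2003). \emph{The Statistical Evaluation of Medical Tests for Classification and Prediction}. Oxford University Press.

\bibitem[Polyanskiy and Wu(2020)]{pw}
Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

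\bibitem[Qin and Zhang(1997)]{qin}
Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika}, 84, 609--618.

\bibitem[Royston and Altman(1994)]{royston}
Royston, P. and Altman, D. G. (1994). Regression using fractional polynomials of continuous covariates: parsimonious parametric modelling. \emph{Appl. Statist.}, 43, 429--467.

\bibitem[Ruopp et al.(2008)]{ruopp}
Ruopp, M. D., Perkins, N. J., Whitcomb, B. W. and Schisterman, E. F. (2008). Youden index and optimal cut-point estimated from observations affected by a lower limit of detection. \emph{Biom. J.}, 50, 419--430.

\bibitem[Youden(1950)]{youden}
Youden, W. J. (1950). Index for rating diagnostic tests. \emph{Cancer}, 3, 32--35.

\bibitem[Yuan et al.(2020)]{yuan}
Yuan, M., Li, P. and Wu, C. (2020). Semiparametric inference of the Youden index and the optimal cutoff point under density ratio models. arXiv:2005.04362.

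\bibitem[Zhang and Chen(2022)]{zhang}
Zhang, A. G. and Chen, J. (2022). Density ratio model with data-adaptive basis function. \emph{J. Multivariate Anal.}, 191, 105043.

\end{thebibliography}
}

\end{document}
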